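\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\facts}{\mathcal{F}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\goals}{\mathcal{S}_*}
\newcommand{\sI}{s_{\mathcal{I}}}
\newcommand{\succs}{\mathtt{succs}}
\newcommand{\dom}{\mathtt{dom}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pf}{\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{frontmatter}

\title{Minimum-Size FOND Policies: Hardness with Two Symmetry Classes, and Duplicate Detection for Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In fully-observable non-deterministic (FOND) planning, the size of a solution is the number of states it maps. Policy-space search can minimize this number, but its strongest prunings, which use state symmetries, give up optimality. We show that this loss is inherent unless $\mathrm{EXP}=\mathrm{NEXP}$. For every $\varepsilon>0$, the minimum solution size of a STRIPS task $\Pi$ is NEXP-hard to approximate within a factor $2^{\|\Pi\|^{1-\varepsilon}}$, even if \emph{all} reachable non-goal states are symmetric to each other. These tasks have polynomially many outcomes per action. With two outcomes per action, the same bound holds for acyclic tasks with polynomially many symmetry classes. We then present a form of duplicate detection that returns a minimum-size solution whenever one has treewidth at most $w$. It runs in time polynomial in the state space for fixed $w$ and boundedly many outcomes, and it can use symmetries if they are applied to $w+1$ states at once. With boundedly many outcomes, and unless $\mathrm{FPT}=\mathrm{W}[1]$, no recursively enumerable class of solution shapes of unbounded treewidth admits such an algorithm.
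\end{abstract}

\begin{keyword}
FOND Planning \sep Symmetries \sep Pruning \sep Inapproximability \sep Treewidth
\end{keyword}

\end{frontmatter}

\section{Introduction}

An agent that cannot predict the outcomes of its actions needs an answer for every situation that may arise. Fully-observable non-deterministic (FOND) planning is the basic model of this problem, and its solutions are policies that map states to actions \citep{cimatti}. The number of states a policy maps generalizes the length of a classical plan. It counts the situations that have to be stored, inspected, and tested.

Most FOND planners do not minimize this number \citep[e.g.,][]{muise}. An exception is AND$^*$ \citep{messa23}, a best-first search over incomplete policies. \citet{messa26} made it competitive by pruning equivalent policies, with the aim of generalizing the duplicate detection of A$^*$. Their equivalence that preserves optimality remembers the whole domain of a policy. Their most effective one remembers only the symmetry classes of the states that the policy reaches but does not map. That one is neither optimal nor complete.

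In classical planning no such trade-off exists. A$^*$ remembers one state per search node, and it remains optimal when symmetric states are identified \citep{pochter,domshlak}. In this work, we ask whether FOND planning can have the same. Can a small number of symmetry classes be used to find small policies? And how much does a search have to remember to remain optimal?

Our main result answers the first question negatively, already for the smallest non-trivial number of classes. Let $\opt(\Pi)$ be the minimum size of a solution for a task $\Pi$, and let $\|\Pi\|$ be the size of its STRIPS description.

\begin{theorem}\label{thm:main}
Given $\Pi$ and a number $K$ in binary, deciding whether $\opt(\Pi)\le K$ is NEXP-complete. For every $\varepsilon>0$, it is NEXP-hard to distinguish
\[
\opt(\Pi)\le K \qquad\text{from}\qquad \opt(\Pi)>2^{\|\Pi\|^{1-\varepsilon}}K .
\]
Both claims hold for solvable tasks whose reachable states form just two symmetry classes: the goal states and the non-goal states.
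\end{theorem}

The exponent $1-\varepsilon$ cannot be raised to $1$, since no policy maps more than $2^{\|\Pi\|}$ states. The symmetries of the hard tasks are also known explicitly, so the difficulty does not lie in detecting them. It lies in the fact that a policy is small when its branches reach \emph{equal} states, and symmetry classes do not record equality.

Our second result answers the second question. We present signatures made of $w+1$ states, with a little bookkeeping, that suffice to match every solution of treewidth at most $w$ (Theorem~\ref{thm:width}). The search may use a state several times, and the concretizer of \citet{messa26} merges the copies afterwards. Symmetries become safe again if one symmetry is applied to the whole signature (Theorem~\ref{thm:tuples}). For tasks with boundedly many outcomes per action, and unless $\mathrm{FPT}=\mathrm{W}[1]$, bounded treewidth is exactly the condition on a recursively enumerable class of solution shapes that allows time polynomial in the state space (Theorem~\ref{thm:dichotomy}).

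All results concern policies over complete states. The size of policies over partial states is not part of this work.

\subsection{Outline}

The remainder is organized in the following way:
\begin{itemize}
\item We fix the \textbf{background} and notation (Section~\ref{sec:bkg});
\item We introduce \textbf{register tasks}, whose states carry information that does not affect their symmetry class (Section~\ref{sec:reg});
\item We prove that a \textbf{covering problem} in abelian groups is NEXP-hard to approximate within a small factor (Section~\ref{sec:cover});
\item We amplify that factor and obtain \textbf{hardness with two symmetry classes} (Section~\ref{sec:ring});
\item We present \textbf{duplicate detection for bounded treewidth} (Section~\ref{sec:width});
\item We compare the results with the \textbf{state of the art} (Section~\ref{sec:sota}) and conclude (Section~\ref{sec:end}).
\end{itemize}
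A glossary is given in the appendix.

\section{Background on FOND Planning and State Symmetries}\label{sec:bkg}

A FOND task $\Pi=\langle\facts,\mathcal{I},\gamma,\actions\rangle$ has facts $\facts$, initial facts $\mathcal{I}$, goal facts $\gamma$, and actions $\actions$. A state is a set of facts. The initial state is $\sI=\mathcal{I}$, and $\goals$ is the set of states that contain $\gamma$. We assume $\sI\notin\goals$.

An action has a precondition and a non-empty set of effects, or \emph{outcomes}. Each outcome deletes some facts and adds others. If a state $s$ contains the precondition of $a$, then $a$ is applicable to $s$, and $\succs(s,a)$ is the set of states its outcomes produce. The size $\|\Pi\|$ counts the facts, the actions, the outcomes, and all occurrences of facts in them.

A \emph{policy} $\pi$ maps a set $\dom(\pi)$ of non-goal states to applicable actions. It is \emph{goal-closed} if $\succs(s,\pi[s])\subseteq\dom(\pi)\cup\goals$ for all $s\in\dom(\pi)$. It is \emph{proper} if from every mapped state some trajectory that follows $\pi$ leaves $\dom(\pi)$. A \emph{solution} is a goal-closed and proper policy that maps $\sI$. Its \emph{size} is $|\dom(\pi)|$. Restricting a solution to the states it reaches from $\sI$ gives a solution, so we may always discard the other states.

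We use the following consequence of Theorem~1 of \citet{messa26}. Given a set $D$ that is the domain of some solution, \emph{the concretizer} finds a solution with domain $D$ in time polynomial in $|D|$ and $\|\Pi\|$.

A \emph{structural symmetry} \citep{shleyfman,winterer} is a permutation $\sigma$ of the facts and of the actions that preserves $\gamma$ and maps the precondition and the outcomes of each action $a$ to those of $\sigma(a)$. It preserves $\goals$ and satisfies $\succs(\sigma(s),\sigma(a))=\sigma(\succs(s,a))$. It need not fix $\sI$. Two states are \emph{symmetric} if a structural symmetry maps one to the other. The \emph{symmetry classes} of a task are the classes of this relation on its reachable states.

EXP and NEXP are the problems decidable in deterministic and non-deterministic time $2^{\mathrm{poly}}$. By the time hierarchy theorem, $\mathrm{P}\neq\mathrm{NEXP}$.

\section{Register Tasks}\label{sec:reg}

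In this section, we introduce the tasks used in our lower bounds for symmetries. Their states contain registers that can be changed, but whose values never restrict what the agent can do.

\subsection{Instructions and Their Grounding}

A \emph{register task} has a set of \emph{control points}, among them a start point and a goal point, and a set of \emph{registers}. Register $j$ holds an element of $\Z_{m_j}$. There is one fact for each control point and one for each value of each register. Initially, control is at the start point and all registers hold $0$. The goal is to be at the goal point.

Each non-goal control point has some \emph{instructions}. An instruction lists items of two kinds.
\begin{itemize}
\item A \emph{shift} is one outcome. It moves to another control point and adds fixed constants to some registers.
\item A \emph{scramble} of register $j$ consists of $m_j$ outcomes. They keep the control point and set the register to each of its values.
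\end{itemize}
The shifts of an instruction may together change at most three registers.

We ground an instruction into one STRIPS action for each valuation $u$ of these registers. The precondition is the control point together with $u$. Every outcome then assigns known values, by adding the new fact and deleting the other facts of the register. Exactly one ground action of each instruction of the current control point is applicable in each reachable state.

\begin{lemma}\label{lma:reg}
Reachable states of a register task that have the same control point are symmetric.
\end{lemma}

\pf Fix a constant $g_j$ for each register $j$. Map the fact ``$j$ holds $z$'' to ``$j$ holds $z+g_j$'', and fix the control facts. For each instruction, map the ground action for $u$ to the ground action for $u+g$. Preconditions and shifts are mapped correctly because addition is commutative. The outcomes of a scramble are permuted among themselves. So this is a structural symmetry, and we can take $g$ to be the difference of the two states.\eop

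All symmetries that we construct map registers onto registers. They therefore remain symmetries if the registers are encoded as SAS$^+$ variables.

\subsection{Example}

We first show the idea on an NP-complete problem. Here and later, the registers are grouped into $k$ identical \emph{cells}. A task is \emph{acyclic} if its reachable state space has no cycle.

\begin{theorem}\label{thm:np}
Fix $\varepsilon>0$. For solvable acyclic tasks with at most two outcomes per action and at most $\|\Pi\|$ symmetry classes, it is NP-hard to distinguish $\opt(\Pi)\le\|\Pi\|$ from $\opt(\Pi)\ge 2^{\|\Pi\|^{1-\varepsilon}}$.
\end{theorem}

\pf We reduce from exact cover by three-element sets $A_1,\dots,A_m\subseteq\{1,\dots,t\}$. A cell has $t$ registers modulo $m+1$. Its first control point is a fork, whose only instruction has two outcomes.

The left outcome starts a path of $m$ control points. At the $j$-th one, the agent either adds $1$ to the three registers in $A_j$ or adds nothing. The right outcome starts a path of $t$ control points that adds $1$ to every register of the cell. Both paths end at the fork of the next cell. After cell $k$ they end at a last control point, from which one step leads to the goal. Lemma~\ref{lma:reg} bounds the number of symmetry classes.

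If an exact cover exists, the agent selects it on every left path. The two paths then end in the same state, and the solution has one state per non-goal control point. Otherwise, the two paths always leave different values in the cell, and those values never change again. Every solution then maps $2^k$ states at the last control point. Since $\|\Pi\|\le k(m+t)^{O(1)}$, it suffices to let $k$ be a large enough power of $m+t$.\eop

Thus, when a small policy exists, a planner that takes time polynomial in the number of symmetry classes cannot be expected to find it, or even to recognize that it exists.

\section{Covering a Group with Tiles}\label{sec:cover}

To reach NEXP and two classes, the choices made inside one cell must encode an exponentially large object, without any help from control points. We isolate the problem that is solved in a cell.

\begin{definition}
Let $\Gamma$ be a product of cyclic groups, one per register, and let a list of non-empty subsets of $\Gamma$, called \emph{tiles}, be given. A set $R\subseteq\Gamma$ is a \emph{cover} if for every $x\in\Gamma$ there is a tile $S$ with $x+S\subseteq R$. We write $r$ for the minimum size of a cover.
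\end{definition}

For instance, take $\Gamma=\Z_3$ with the tiles $\{0,1\}$, $\{1,2\}$, and $\{2,0\}$. Then $\{0,1\}$ is a cover and $r=2$. Using the same tile at every $x$ would need all of $\Gamma$. Note that every translate of a cover is a cover.

We start from \emph{dependency quantified Boolean formulas} (DQBF). An instance is a Boolean formula $\varphi(x_1,\dots,x_n,y_1,\dots,y_n)$ with sets $D_1,\dots,D_n\subseteq\{1,\dots,n\}$. It is \emph{true} if there are Boolean functions $y_j(x)$, each depending only on the $x_i$ with $i\in D_j$, such that $\varphi(x,y(x))$ holds for all $x\in\{0,1\}^n$. Deciding this is NEXP-complete \citep{peterson}. By adding unused variables, we assume that $n\ge2$ and that $\varphi$ has length at most $n$.

Fix a prime $p$ with $4n^2\le p\le 8n^2$, and let $\F=\Z_p$. A \emph{line} in direction $i$ is a set $\{q+te_i:t\in\F\}\subseteq\F^n$, where $e_i$ is the $i$-th unit vector. The \emph{star} of $q$ is the union of the $n$ lines through $q$. The \emph{distance} between two functions is the fraction of points at which they differ. By the Schwartz--Zippel lemma, a non-zero multilinear polynomial vanishes on at most a fraction $n/p\le 1/4$ of $\F^n$.

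\subsection{A Test That Does Not See Its Position}

The next lemma is a version of the multilinearity test of \citet{bfl} and \citet{fglss}. We include a proof along their lines.

\begin{lemma}\label{lma:ml}
Let $g:\F^n\to\F$. Let $\lambda_i$ be the fraction of lines in direction $i$ on which $g$ is not affine, and let $\lambda=\sum_i\lambda_i$. If $\lambda\le1/30$, then $g$ is within distance $4\lambda$ of a multilinear polynomial.
\end{lemma}

\pf We prove the conclusion in every dimension $\ell\le n$, by induction, under the hypothesis $\lambda\le(1-1/p)^\ell/20$. This suffices because $(1-1/p)^n\ge3/4$. The case $\ell=0$ is trivial.

Fixing the last coordinate cuts $\F^\ell$ into $p$ slices, whose own values of $\lambda$ have average at most $\lambda$. The two smallest of these values are at most $\lambda p/(p-1)$. By induction, $g$ is within distance $1/5$ of a multilinear polynomial on each of the two corresponding slices. Interpolating in the last coordinate gives a multilinear polynomial $P$. Consider a line in direction $\ell$ on which $g$ is affine and agrees with $P$ in both slices. On that line $g=P$. Hence the set $A$ where $g=P$ has density $\alpha\ge1-\frac15-\frac15-\frac1{20}>\frac12$.

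Choose $q$ and $q'$ independently and uniformly, and turn $q$ into $q'$ one coordinate at a time. With probability $(1-\alpha)\alpha$ we start outside $A$ and end inside it, so that some step enters $A$. Step $i$ starts at a uniform point and moves to a uniform point of its line in direction $i$. If $g$ is affine on a line that is not contained in $A$, then the line has at most one point in $A$. So step $i$ enters $A$ with probability at most $\lambda_i+(1-\alpha)/p$. Summing gives $(1-\alpha)(\alpha-\ell/p)\le\lambda$, and therefore $1-\alpha\le4\lambda$.\eop

A \emph{table} assigns a bit string of a fixed polynomial length to each $q\in\F^n$. A \emph{test} is a Boolean circuit. At a point $q$, it receives the entries at $q+te_i$, indexed by $i$ and $t$, and it accepts or rejects. It does \emph{not} receive $q$. Let $\kappa=1/(100n^2)$.

\begin{lemma}\label{lma:test}
From a DQBF we can construct a test in polynomial time such that:
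\begin{enumerate}
\item if the DQBF is true, some table is accepted at every point;
\item if it is false, every table is rejected at more than a fraction $\kappa$ of the points.
\end{enumerate}
\end{lemma}

\pf Write $\neg\varphi$ with conjunctions and negations, and replace them by $uv$ and $1-u$. This gives a polynomial $\Phi_0(x,y)$ of degree at most $n$, which can be evaluated in polynomial time. On Boolean inputs it is zero exactly when $\varphi$ holds. For $1\le h\le n$, let $\Phi_h=y_h^2-y_h$.

Given multilinear polynomials $y_1(x),\dots,y_n(x)$, define for $0\le h\le n$ and $1\le i\le n$
\begin{equation}\label{eq:P}
P_{h,0}=\Phi_h(x,y(x)),\qquad
P_{h,i}=(1-x_i)\,P_{h,i-1}|_{x_i=0}+x_i\,P_{h,i-1}|_{x_i=1}.
\end{equation}
These polynomials have degree at most $n$ in each variable. Moreover, $P_{h,n}$ is multilinear and agrees with $P_{h,0}$ on $\{0,1\}^n$. So the DQBF is true iff there are multilinear $y_j$, each using only the variables in $D_j$, for which all $P_{h,n}$ are zero.

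We read an entry of the table as a list of numbers modulo $p$, named $\hat x_i$, $\hat y_j$, and $\hat P_{h,i}$. At $q$, the test checks the following for all indices.
\begin{itemize}
\item[(a)] $\hat x(q+te_i)=\hat x(q)+te_i$ for all $t$.
\item[(b)] On the line through $q$ in direction $i$, the function $\hat y_j$ is affine. It is constant there if $i\notin D_j$.
\item[(c)] $\hat P_{h,0}(q)=\Phi_h(\hat x(q),\hat y(q))$ and $\hat P_{h,n}(q)=0$.
\item[(d)] The function $f(t)=\hat P_{h,i-1}\bigl(q+(t-\hat x_i(q))e_i\bigr)$ is a polynomial of degree at most $n$, and $\hat P_{h,i}(q)=(1-\hat x_i(q))f(0)+\hat x_i(q)f(1)$.
\end{itemize}
This is a circuit of polynomial size. If the DQBF is true, the table with $\hat x(q)=q$, $\hat y_j=y_j$, and $\hat P_{h,i}=P_{h,i}$ is accepted everywhere.

Now assume that some table is rejected at a fraction at most $\kappa$ of the points. We show in three steps that the DQBF is true.

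\emph{Coordinates.} By (a), $\hat x(q)-q$ is constant on every line through an accepted point. Turn a uniform $q$ into an independent uniform $q'$ one coordinate at a time. With probability at least $1-n\kappa$, all $n$ steps start at accepted points, and then $\hat x(q)-q=\hat x(q')-q'$. So $\hat x(q)-q$ takes one value on a fraction at least $1-n\kappa$ of the points. Translating the table does not change its rejection rate, so we may assume that this value is $0$. Call $q$ \emph{good} if it is accepted and $\hat x(q)=q$. At most a fraction $2n\kappa$ of the points is not good.

\emph{The functions $y_j$.} A line on which $\hat y_j$ is not affine has only rejected points. By Lemma~\ref{lma:ml} with $\lambda\le n\kappa$, each $\hat y_j$ is within distance $4n\kappa$ of a multilinear $y_j$. Let $i\notin D_j$. By (b), the multilinear polynomial $y_j(x+e_i)-y_j(x)$ vanishes outside a fraction $8n\kappa+\kappa<1/2$ of the points. It is therefore zero, and $y_j$ does not use $x_i$.

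\emph{The polynomials $P_{h,i}$.} Define them from these $y_j$ by \eqref{eq:P}. Fix $h$, and let $\eta_i$ be the distance between $\hat P_{h,i}$ and $P_{h,i}$. By (c), $\eta_0\le2n\kappa+4n^2\kappa\le6n^2\kappa$.

Call a line in direction $i$ \emph{misleading} if $\hat P_{h,i-1}$ restricts on it to a polynomial of degree at most $n$ other than the restriction of $P_{h,i-1}$. The two then differ on at least $p-n$ points of the line. So at most a fraction $\eta_{i-1}/(1-n/p)$ of these lines is misleading. At a good point whose line is not misleading, (d) gives $\hat P_{h,i}=P_{h,i}$. Hence
\[
\eta_i\le 2n\kappa+\eta_{i-1}/(1-n/p).
\]
Since $(1-n/p)^{-n}\le2$, we get $\eta_n\le16n^2\kappa$. By (c), $P_{h,n}$ vanishes outside a fraction $17n^2\kappa<1/2$ of the points. Being multilinear, it is zero.\eop

\subsection{From the Test to Tiles}

In the covering problem, any tile may be used at any point. Nothing directly forces a given part of the test to be checked. We solve this by putting a large rigid marker into every tile. Keeping the markers aligned will be possible only by using every constraint.

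\begin{lemma}\label{lma:tiles}
From a DQBF we can construct in polynomial time a group $\Gamma$ with polynomially bounded moduli, a list of tiles, a number $r_0$, and a number $\theta$ with $n^{-O(1)}\le\theta\le1$, such that:
\begin{enumerate}
\item the members of each tile are zero outside three fixed registers;
\item if the DQBF is true, then $r\le r_0$;
\item if it is false, then $r\ge(1+\theta)r_0$.
\end{enumerate}
\end{lemma}

\pf We first break the test into small constraints. At each $q\in\F^n$, we place Boolean variables $X_1(q),\dots,X_V(q)$: one for each bit of the table entry, each input of the circuit, and each gate of fan-in at most two.

The constraints at $q$ say that each input equals the appropriate table bit at $q+te_i$, that each gate is correct, and that the output accepts. We also add, for every variable, a constraint that allows both of its values. Each constraint has the form
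\[
\bigl(X_{v_1}(q+\delta_1),\dots,X_{v_\ell}(q+\delta_\ell)\bigr)\in B,
\]
where $\ell\le3$, $B\ne\emptyset$, $\delta_1=0$, and all $\delta_j$ are multiples of one unit vector. The list of constraints is the same at every $q$. If they all hold at $q$, then the test accepts at $q$.

Let $L\ge V+2$ be polynomially bounded and at least the number of constraints. Put $T=\Z_L\times\Z_L$ and $\Gamma=\F^n\times T$. Assign a constraint to each $c\in T$, using every constraint at least once. The \emph{marker} is the cross
\[
Z=(\Z_L\times\{0\})\cup(\{0\}\times\Z_L),\qquad |Z|=2L-1 .
\]
For a variable $v\in\{1,\dots,V\}$ and a bit $\beta$, define the \emph{tag} $\tau(v,\beta)=(v,\beta+1)$. The tags are distinct and lie outside $Z$. For each $c\in T$ and each tuple $(\beta_1,\dots,\beta_\ell)$ allowed by the constraint of $c$, we create the tile
\[
\bigcup_{j=1}^{\ell}\ \{\delta_j\}\times\Bigl(\bigl(Z\cup\{\tau(v_j,\beta_j)\}\bigr)-c\Bigr).
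\]
The first claim holds by construction. Set $r_0=p^n(|Z|+V)$.

If the DQBF is true, take an assignment $X$ that satisfies all constraints at all points. Let $R$ contain $\{q\}\times Z$ and the elements $(q,\tau(v,X_v(q)))$, for all $q$ and $v$. At $(q,c)$, use the tile for $c$ and for the values that $X$ gives to its constraint at $q$. So $R$ is a cover of size $r_0$.

Now let $R$ be any cover, and let $R_q=\{z\in T:(q,z)\in R\}$. Call $o\in T$ an \emph{origin} of $q$ if $o+Z\subseteq R_q$. If a tile for $c$ fits at $(q,z)$, then $z-c$ is an origin of each $q+\delta_j$. In particular, every $q$ has an origin. There are two cases.
\begin{itemize}
\item If $q$ has two origins, then $R_q$ contains two rows and a column of $T$, or two columns and a row. So $|R_q|\ge3L-2\ge|Z|+V+1$.
\item If $q$ has a single origin $o$, then a tile that fits at $(q,o+c)$ must be a tile for $c$. Hence every constraint is used at $q$. For each $v$, the set $R_q$ then contains $o+\tau(v,\beta)$ for some $\beta$. So $|R_q|\ge|Z|+V$.
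\end{itemize}
Call $q$ \emph{tight} if $|R_q|=|Z|+V$. A tight point has a single origin $o$, and for each $v$ exactly one bit $\beta$ with $o+\tau(v,\beta)\in R_q$. Let $X_v(q)$ be that bit. At the other points, define $X$ arbitrarily.

Suppose that the whole star of $q$ is tight, and let $o$ be the origin of $q$. For any $c$, take a tile that fits at $(q,o+c)$. It is a tile for $c$ and some allowed tuple $(\beta_1,\dots,\beta_\ell)$. It shows that $o$ is the origin of $q+\delta_j$, and that $X_{v_j}(q+\delta_j)=\beta_j$. So all constraints hold at $q$, and the test accepts the table given by $X$ at $q$.

If the DQBF is false, Lemma~\ref{lma:test} shows that more than a fraction $\kappa$ of the stars contain a point that is not tight. Each point lies in at most $np$ stars. So at least $p^n\kappa/(np)$ points are not tight, and each has $|R_q|\ge|Z|+V+1$. The third claim follows with $\theta=\kappa/\bigl(np(|Z|+V)\bigr)$.\eop

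\section{Hardness with Two Symmetry Classes}\label{sec:ring}

Playing the covering problem in $k$ consecutive cells multiplies the gaps. It would normally also create $k$ symmetry classes, one for each position. We avoid this by closing the sequence of cells into a ring.

\subsection{The Ring Task}

Given $\Gamma$ and tiles as in Lemma~\ref{lma:tiles}, and $k\ge2$, the register task $\Pi_k$ has cells indexed by $\Z_k$. Each cell holds an element of $\Gamma$. There is one control point for each $i\in\Z_k$, with start point $0$, and there is the goal point. For each tile $S$, control point $i$ has one instruction, with the following items:
\begin{enumerate}
\item a shift to the goal point that adds nothing;
\item a scramble of each register of cell $i$;
\item for each $\delta\in S$, a shift to control point $i+1$ that adds $\delta$ to cell $i$.
\end{enumerate}
We write non-goal states as $(i,x)$ with $x\in\Gamma^k$.

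\subsection{Theoretical Properties}

\begin{lemma}\label{lma:two}
$\Pi_k$ has exactly two symmetry classes.
\end{lemma}

\pf Replacing $i$ by $i+1$ in all cells, non-goal control points, and actions is a structural symmetry. Together with Lemma~\ref{lma:reg}, it makes all reachable non-goal states symmetric. The reachable goal states are symmetric by Lemma~\ref{lma:reg}.\eop

\begin{lemma}\label{lma:ring}
$\Pi_k$ is solvable, and $\opt(\Pi_k)=k\,|\Gamma|\,r^{k-1}$.
\end{lemma}

\pf Let $R$ be a minimum cover, translated so that $0\in R$. Consider the states $(i,x)$ with $x_j\in R$ for all $j\ne i$. There are $k|\Gamma|r^{k-1}$ of them, and they include $\sI$. At $(i,x)$, choose a tile $S$ with $x_i+S\subseteq R$. This policy is goal-closed. It is proper because every action has a goal outcome.

Conversely, take any solution, with domain $D$, and let $(i,x)\in D$. Every action scrambles cell $i$. So $D$ contains all $|\Gamma|$ states obtained from $(i,x)$ by replacing the content of that cell. Let $S_z$ be the tile chosen when the content is $z$. The set $\bigcup_z(z+S_z)$ is a cover. Hence $D$ contains at least $r$ states at control point $i+1$ that agree with $x$ outside cell $i$ and differ from each other in cell $i$.

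Since $\sI\in D$, it follows that $D$ has a state at every non-goal control point. Fix $i$. Start from a state at $i+1$ and apply the previous paragraph $k-1$ times. Each cell other than $i$ is written once. We obtain $r^{k-1}$ states at control point $i$ that differ outside cell $i$. Scrambling turns each into $|\Gamma|$ states. Summing over $i$ gives the bound.\eop

For the three tiles in $\Z_3$ given in Section~\ref{sec:cover}, this argument gives a minimum of $3k\,2^{k-1}$. A policy that uses the same tile in all states needs $k\,3^k$. Treating symmetric states differently is what makes a policy small.

\medskip
\textit{Proof of Theorem~\ref{thm:main}.} A policy can be guessed and checked in exponential time, so the decision problem is in NEXP.

For hardness, apply Lemma~\ref{lma:tiles}. There is a constant $c$ with $\theta\ge n^{-c}$ and $\|\Pi_k\|\le kn^c$ for all $k$. Take
\[
k=n^{\lceil(2c+2)/\varepsilon\rceil},\qquad K=k\,|\Gamma|\,r_0^{k-1},
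\]
where we may assume $\varepsilon<1$. Both $\Pi_k$ and $K$ are computable in polynomial time. By Lemma~\ref{lma:ring}, a true DQBF gives $\opt(\Pi_k)\le K$. A false one gives $\opt(\Pi_k)\ge(1+\theta)^{k-1}K\ge2^{\theta(k-1)}K$. Since $k^\varepsilon>2n^{2c}$,
\[
\theta(k-1)\ge\frac{k}{2n^c}>k^{1-\varepsilon}n^c\ge\|\Pi_k\|^{1-\varepsilon}.
\]
Lemma~\ref{lma:two} gives the number of classes.\eop

\begin{corollary}\label{cor:planners}
Fix $\varepsilon>0$ and let $\rho=2^{\|\Pi\|^{1-\varepsilon}}$. On solvable tasks with two symmetry classes:
\begin{enumerate}
\item no polynomial-time algorithm always returns a number between $\opt(\Pi)/\rho$ and $\opt(\Pi)$;
\item unless $\mathrm{EXP}=\mathrm{NEXP}$, no exponential-time planner always returns a solution of size at most $\rho\cdot\opt(\Pi)$.
\end{enumerate}
\end{corollary}

\pf Either algorithm would distinguish the two cases of Theorem~\ref{thm:main}. The first would give $\mathrm{P}=\mathrm{NEXP}$, which is false.\eop

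The first claim is unconditional. Every polynomial-time admissible heuristic for policy size is exponentially inaccurate on some of these tasks.

The second claim applies to the symmetric escape pruning of \citet{messa26}. With two classes, its signature consists of two counts, so it expands at most $(2^{|\facts|}+1)^2$ policies. Suppose that $\mathrm{EXP}\ne\mathrm{NEXP}$. Then, with any heuristic and selection rules computable in exponential time, there are tasks on which it either needs its fallback search or returns an exponentially suboptimal solution.

\subsection{Acyclic Tasks with Two Outcomes}

The ring task has cycles and many outcomes per action. Neither is needed if we allow polynomially many classes.

\begin{theorem}\label{thm:acyclic}
The gap problem of Theorem~\ref{thm:main} is NEXP-hard for solvable acyclic tasks with at most two outcomes per action and at most $\|\Pi\|$ symmetry classes.
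\end{theorem}

\pf Arrange the $k$ cells in a row. A cell starts with a path that has $m_j-1$ control points for each register $j$. Each of them has one instruction, whose two outcomes add $0$ or $1$ to that register. All elements of $\Gamma$ arise at the end of the path.

There, the agent chooses a tile $S$ by a deterministic instruction and enters a path of $|S|$ control points. At the $h$-th one, one outcome adds the $h$-th member of $S$ and moves to the next cell. The other outcome, absent at the last point, continues along the path. After cell $k$ comes a last control point, and then the goal. By Lemma~\ref{lma:reg}, the number of classes is at most the number $M$ of control points.

As in Lemma~\ref{lma:ring}, each state in which a solution enters a cell gives at least $r$ contents with which it leaves. Following a minimum cover gives at most $|\Gamma|r^k$ states per control point. Hence
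\[
r^k\le\opt(\Pi)\le M|\Gamma|\,r^k .
\]
Set $K=M|\Gamma|r_0^k$. The logarithm of the gap is at least $\theta k-\log_2(M|\Gamma|)$. We have $M\le\|\Pi\|\le kn^{O(1)}$ and $\log_2|\Gamma|\le n^{O(1)}$. So it exceeds $\|\Pi\|^{1-\varepsilon}$ when $k$ is a large enough power of $n$.\eop

The number of classes has to grow here. If a non-empty trajectory leads from $s$ to $\sigma(s)$, then its images under the powers of $\sigma$ form a cycle. In an acyclic task with $M$ classes, trajectories therefore have at most $M$ states. With two outcomes per action, every policy then reaches fewer than $2^M$ states.

\section{Duplicate Detection for Bounded Treewidth}\label{sec:width}

We now turn to what a search can do. The \emph{shape} of a solution $\pi$ is the directed graph on $\dom(\pi)$, rooted at $\sI$, with an arc from $s$ to each non-goal state of $\succs(s,\pi[s])$.

A \emph{tree decomposition} of a graph is a tree of vertex sets, called bags. The two ends of each arc lie in a common bag, and the bags that contain any given vertex form a non-empty subtree. The \emph{treewidth} is the least $w$ such that some decomposition has bags of size at most $w+1$. Let $\opt_w(\Pi)$ be the minimum size of a solution whose shape has treewidth at most $w$, or $\infty$ if there is none.

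Classical plans have treewidth at most $1$. The small solutions in Theorem~\ref{thm:np} are chains of cycles and have treewidth $2$. We place no restriction on the treewidth of the state space. Let $N$ be the number of reachable states, $b$ the maximum number of actions applicable to one of them, and $d$ the maximum number of outcomes of an action.

\subsection{Boundary Signatures}

We build solutions from pieces, and we remember only the states through which a piece may still be connected to others.

An \emph{entry} is a tuple $\langle s,a,U,m\rangle$. Here $s$ is a reachable non-goal state and $a$ is applicable to $s$. The set $U\subseteq\succs(s,a)\setminus\goals$ holds the successors that are still unhandled. The flag $m$ records whether a successor that makes progress has been found. The entry is \emph{fresh} if $U=\succs(s,a)\setminus\goals$, and $m=\top$ exactly when $\succs(s,a)$ contains a goal state.

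A \emph{signature} is a list of at most $w+1$ entries. Earlier entries are meant to be closer to the goal. Signatures are derived, with costs, by five rules.
\begin{description}
\item[Start.] The empty list has cost $0$.
\item[Insert.] Add a fresh entry at any position. The cost is unchanged.
\item[Link.] For entries $i$ and $j$, possibly equal, with $s_j\in U_i$, remove $s_j$ from $U_i$. If $j<i$, also set $m_i=\top$. The cost is unchanged.
\item[Retire.] Remove an entry with $U=\emptyset$ and $m=\top$. The cost grows by $1$.
\item[Join.] Take two signatures with the same list of state-action pairs. At each position, intersect the sets $U$ and take the disjunction of the flags. The costs are added.
\end{description}
A signature is \emph{final} if its only entry is $\langle\sI,a,\emptyset,\top\rangle$ for some action $a$.

The search is best-first. It repeatedly removes a cheapest signature from a queue, and it discards the signature if it was expanded before. Otherwise, it applies all rules whose premises are that signature and already expanded ones. When a final signature is removed, it calls the concretizer on $\sI$ together with the states retired in the derivation. If the queue becomes empty, it returns $\bot$.

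\subsection{Example}

Suppose that the action at $\sI$ leads to $u$ or $v$, that both lead to $t$, and that $t$ leads to the goal. We insert $t$, $u$, and $\sI$, in this order. We link $u$ to $t$ and $\sI$ to $u$, and we retire $u$. Then we insert $v$ in its place, link it in the same way, and retire $v$ and $t$.

The final signature has cost $3$, and the solution has size $4$. Keeping $t$ in the signature lets both branches share it. A derivation that retired $t$ earlier would have to insert it again and pay twice. Such repetitions are allowed, and so we never need to remember the retired states.

\subsection{Theoretical Properties}

\begin{lemma}\label{lma:sound}
Take a derivation of a final signature with cost $c$. Let $D$ consist of $\sI$ and the retired states. Then $|D|\le c+1$, and some solution has domain $D$.
\end{lemma}

\pf Viewed as a tree, the derivation has $c$ retire steps, which gives the bound.

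By induction, we attach to each derivation a linearly ordered set of \emph{nodes}, each carrying an entry. The \emph{active} nodes carry the entries of the signature, in the same order. The other nodes carry the retired entries. Several nodes may have the same state. We maintain two properties for every node $\langle s,a,U,m\rangle$:
\begin{enumerate}
\item each non-goal state of $\succs(s,a)\setminus U$ is the state of some node;
\item if $m=\top$, then $\succs(s,a)$ contains a goal state or the state of an earlier node.
\end{enumerate}
Insert adds a node at any place consistent with the list. Link updates a node, and Retire makes one inactive. For Join, we take the union of the two sets and identify corresponding active nodes. The two orders agree on these nodes, so they extend to one linear order. All rules preserve both properties.

At the end, every node has $U=\emptyset$ and $m=\top$, and the states of the nodes form $D$. Map each $s\in D$ to the action of the earliest node with state $s$. The first property makes this policy goal-closed. By the second, each $s\in D$ has a successor that is a goal state or whose earliest node comes before that of $s$. So the policy is proper.\eop

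\begin{lemma}\label{lma:complete}
If $\opt_w(\Pi)$ is finite, some final signature has a derivation of cost $\opt_w(\Pi)-1$.
\end{lemma}

\pf Let $\pi$ attain $\opt_w(\Pi)$. Order its states by the length of a shortest trajectory to the goal that follows $\pi$, breaking ties arbitrarily.

Take a tree decomposition of its shape in the usual normal form. The leaves have empty bags, and the root has the bag $\{\sI\}$. Every inner node adds one state to the bag of its only child, removes one state from it, or has two children with its own bag.

Bottom-up, we derive for each node a signature that lists its bag in the chosen order, with the actions of $\pi$. At a leaf we use Start. When a state is added, we use Insert and then all possible links. At a node with two children we use Join.

When a state $s$ is removed, all bags that contain $s$ lie below. So all arcs leaving $s$ have been linked, and its set $U$ is empty. Some successor of $s$ is a goal state or comes earlier in the order, so its flag is $\top$. Hence Retire applies. For the same reason, the signature at the root is final. Each state other than $\sI$ is retired exactly once.\eop

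\begin{theorem}\label{thm:width}
For $w\ge1$, the search takes time $(Nb)^{w+1}\,2^{O(dw)}\,\|\Pi\|^{O(1)}$. Every policy it returns is a solution. If $\opt_w(\Pi)$ is finite, it returns a solution of size at most $\opt_w(\Pi)$. In particular, it is optimal whenever some minimum-size solution has treewidth at most $w$.
\end{theorem}

\pf The cost of a conclusion is monotone in the costs of its premises and is at least each of them. The search is therefore the generalization of Dijkstra's algorithm by \citet{knuth}, and it expands each signature at its least cost. Lemmas~\ref{lma:sound} and~\ref{lma:complete} give the claims on the result.

There are at most $(w+2)(Nb\,2^{d+1})^{w+1}$ signatures. Charge each application of Retire to its premise, and every other application of a rule to its conclusion. Each signature is charged $2^{O(dw)}$ times. The set $D$ is collected by following stored premises, visiting each signature once. The concretizer only has to search backwards from the goal over the at most $Nb$ state-action pairs whose successors lie in $D\cup\goals$.\eop

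\subsection{Using Symmetries Safely}

Theorem~\ref{thm:np} shows that, unless $\mathrm{P}=\mathrm{NP}$, we cannot replace $N$ by the number of symmetry classes, even for $w=d=2$. We can, however, use classes of tuples. Let $G$ be a group of structural symmetries. Two tuples of states are \emph{jointly symmetric} if one element of $G$ maps one to the other, position by position. Let $M_{w+1}$ be the number of classes of $(w+1)$-tuples of reachable states.

A \emph{canonization} of a tuple returns a canonical jointly symmetric tuple, a symmetry that produces it, and generators of its stabilizer in $G$. Given generators of $G$, this takes time quasi-polynomial in $w\|\Pi\|$ \citep{babai16,babai19}.

\begin{theorem}\label{thm:tuples}
If $\opt_w(\Pi)$ is finite, a solution of size at most $\opt_w(\Pi)$ can be found with a number of steps and canonizations polynomial in $M_{w+1}$, $(b\,2^d)^{w+1}$, $\|\Pi\|$, and $\opt_w(\Pi)$.
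\end{theorem}

\pf Allow all signatures whose tuple of states is jointly symmetric to a tuple of reachable states. Lemmas~\ref{lma:sound} and~\ref{lma:complete} still hold. A symmetry now maps each derivation to a derivation of the same cost.

We enumerate the canonical tuples of each length up to $w+1$ by a search from $(\sI,\dots,\sI)$ that advances one position at a time. We store only signatures on canonical tuples. An application of a rule involves one tuple and, for Insert and Retire, also that tuple with one position removed. We keep the applications whose longer or only tuple is canonical. We replace the signature on the shorter tuple by its image under the canonizing symmetry. Finally, we add rules of cost $0$ that apply a generator of the stabilizer of a tuple to a signature on it.

Every derivation in this reduced system lifts to an original derivation of the same cost. Conversely, by induction, an original derivation of a signature yields a reduced derivation, of the same cost, of each of its stored images. The kept rule produces one such image, and the stabilizer rules produce the others. So the least costs agree, and we compute them by Knuth's algorithm.

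We take a cheapest stored image of a final signature and lift its derivation, following only premises of positive cost. There are fewer than $\opt_w(\Pi)$ retire steps, and the depth is at most the number of stored signatures. This gives $D$, and the concretizer gives the solution.\eop

\subsection{Why Treewidth?}

Fix $\Delta$. Let $\mathcal{C}$ be a recursively enumerable class of rooted directed graphs of out-degree at most $\Delta$, in which every vertex is reachable from the root. In the problem $\textsc{MinPolicy}(\mathcal{C})$, we receive an explicit state space with at most $\Delta+1$ outcomes per action. We are promised that some minimum-size solution has its shape in $\mathcal{C}$. We must return a minimum-size solution, of any shape.

\begin{theorem}\label{thm:dichotomy}
If $\mathcal{C}$ has bounded treewidth, $\textsc{MinPolicy}(\mathcal{C})$ can be solved in polynomial time. Otherwise it cannot, unless $\mathrm{FPT}=\mathrm{W}[1]$.
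\end{theorem}

\pf The first claim follows from Theorem~\ref{thm:width}. For the second, we use the following result \citep{gss,grohe}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, binary constraint satisfaction over a recursively enumerable class of constraint graphs of unbounded treewidth is not fixed-parameter tractable, with the constraint graph as the parameter.

Take an instance whose constraint graph is the underlying undirected graph of some $H\in\mathcal{C}$. We find $H$ by enumeration, in time that depends only on the graph. Create a state $(v,z)$ for each vertex $v$ and value $z$, and one goal state. The state $(v,z)$ has one action for each choice of values $z_u$, for the out-neighbors $u$ of $v$, that are compatible with $z$. A loop at $v$ requires $z_v=z$. The outcomes are the states $(u,z_u)$ and the goal state. This takes polynomial time because $\Delta$ is fixed. We try each state of the root as the initial state.

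Every solution maps at least one state of each vertex. A solution that maps exactly one per vertex is a satisfying assignment. Conversely, a satisfying assignment gives such a solution for the matching initial state. That solution has minimum size and shape $H$, so the promise holds.

We therefore run the assumed algorithm within its time bound for each initial state, and accept if it returns a solution with $|V(H)|$ states. This is a fixed-parameter algorithm for the constraint satisfaction problem.\eop

\section{Comparison with the State of the Art}\label{sec:sota}

\subsection{Hardness Results}

Deciding whether a FOND task is solvable is EXP-complete \citep{littman,rintanen}. Earlier lower bounds on solution size known to us concern explicit graphs. Minimum solutions of AND/OR graphs are NP-hard to find \citep{sahni}. Smallest positional strategies in safety games are NP-hard to approximate within any constant \citep{ehlers}. The related minimum monotone satisfying assignment problem is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ \citep{abmp}. One would expect succinct versions of such problems to be NEXP-hard. Theorem~\ref{thm:main} shows that the hardness, with an exponential gap, survives the largest possible amount of symmetry. We know of no earlier bound of this kind.

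Hardness in the presence of symmetry has precedents outside planning. \citet{codenotti} prove NP-hardness for problems on circulant graphs. \citet{gottesman} prove NEXP-completeness for translation-invariant tiling. Neither gives an exponential gap.

Our proof borrows several ideas. The algebra in Lemma~\ref{lma:test} comes from the proof of $\mathrm{MIP}=\mathrm{NEXP}$ \citep{bfl}, with the degree reduction of \citet{shen}. Amplifying a gap by composing an instance with itself is also standard. What we add is the test that recovers its own coordinates, the markers that replace control points, and the ring that amplifies the gap without creating classes.

\subsection{Algorithmic Results}

The optimal pruning of \citet{messa26} can have exponentially many signatures in $N$. Ours has polynomially many for fixed $w$ and $d$. In exchange, our guarantee is relative to solutions of treewidth $w$, while theirs needs no such promise.

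The closest algorithm is that of \citet{feldmann} for directed Steiner networks. It also needs only the \emph{solution} to have small treewidth, but its running time is exponential in a given set of demands. A policy has no such set, since its obligations are created by its own actions. \citet{goharshady} minimize shared AND/OR solutions when the whole \emph{input} has small treewidth. The observation that copies of a state can be merged without enlarging a strategy appears in \citet{ehlers}. The lower bound in Theorem~\ref{thm:dichotomy} is a direct application of \citet{gss}.

\section{Conclusion and Future Work}\label{sec:end}

We studied whether policy-space search can prune aggressively and still minimize policy size. For symmetries between single states, the answer is negative unless $\mathrm{EXP}=\mathrm{NEXP}$. With only two symmetry classes, the minimum size remains NEXP-hard to approximate within almost the trivial factor. Optimal pruning is possible when a minimum-size solution has small treewidth, and symmetries can then be applied to entire signatures.

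Three questions remain. Our two-class tasks have many outcomes per action, and we do not know whether two classes and a constant number of outcomes already give NEXP-hardness. Our hard tasks also have small solutions over partial states, so the effect of symmetries on that measure needs different constructions. Finally, we have not implemented the search of Section~\ref{sec:width}. Making it practical will need admissible heuristics for boundary signatures.

\appendix
\section{Glossary of Symbols and Functions}

\begin{description}
\item[$\|\Pi\|$] The size of the STRIPS description of $\Pi$.
\item[$\opt(\Pi)$] The minimum number of states mapped by a solution.
\item[$\opt_w(\Pi)$] The same minimum over solutions of treewidth at most $w$.
\item[$\Gamma$] The group of possible contents of one cell.
\item[$r$] The minimum size of a cover of $\Gamma$.
\item[$\Pi_k$] The ring task with $k$ cells.
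\item[$N$, $b$, $d$] The number of reachable states, and the maximum numbers of applicable actions and of outcomes.
\item[$M_{w+1}$] The number of classes of jointly symmetric $(w+1)$-tuples of reachable states.
\end{description}

\end{document}
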